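# The Price of Reward-Aware Walks on Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits on dynamic graphs when the learner biases its local walk toward promising arms. Under common-stationary sliding-window mixing, the known guarantee for the reward-aware algorithm RALEX loses a factor exponential in the mixing time. We show that this loss is real, and we determine which movement rules avoid it. Consider bounded-degree regular sequences in which a fraction $\rho$ of the rounds has spectral gap at least $\gamma$. Every score-based local rule with a probability floor has worst-case hitting time $n^{(1+\Theta(\beta/\sqrt{\rho\gamma}))^2+o(1)}$, where $\beta$ measures how far the rule is from Metropolis–Hastings form. Hastings rules are therefore the only such rules that keep near-linear hitting times. The lower bound carries over to the regret of RALEX, even with noiseless rewards and constant gaps.

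## I. Introduction

In a dynamic graph bandit, the arms are the vertices of a changing network, and the learner can only stay where it is or cross one edge. Chakraborty, Rege, Monteleoni and Chen [1] introduced a sliding-window mixing condition under which the unbiased local walk is enough for learning. On regular graphs with fixed mixing parameters and reward gaps, their algorithm CB-LEX has regret nearly linear in the number of arms $n$.

A learner would rather move toward the arms that look good. The algorithm RALEX of [1] does so by following a softmax of optimistic scores, while keeping a weight of at least $\varepsilon_0$ on the unbiased walk. Its guarantee is weaker than that of CB-LEX by a factor $\varepsilon_0^{-\tau_0}$, where $\tau_0$ is the mixing time. The proof uses only those blocks in which every step happens to be unbiased, and [1] describes the bound as conservative. This raises a question: *which biases can a local walk afford on a dynamic graph?*

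We answer it for all rules that choose the next step from the scores in the current neighborhood and give every option a probability bounded below. A rule keeps near-linear hitting times exactly when it proposes a uniform neighbor and then accepts or rejects it in detailed balance. Every other rule can be trapped by an oblivious sequence of regular expanders. We determine the resulting excess in the exponent of $n$ up to a constant factor, jointly in the bias and the mixing parameters.

For RALEX with fixed parameters, it follows that the factor $n^{\Theta(1/(\rho\gamma))}$ in [1] cannot be removed. For weak bias the analysis can be improved: the exponent stays bounded up to $1-\varepsilon_0\asymp\sqrt{\rho\gamma}$, whereas [1] covers $1-\varepsilon_0=O(\rho\gamma)$. Related work and complete proofs appear in the appendices.

## II. Model and Problem Formulation

This section recalls the setting of [1] and defines the rules under study. Logarithms are natural.

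### A. Bandit learning under sliding-window mixing

The arm set $A$ has $n$ elements. Rewards lie in $[0,1]$ and have means $\mu(a)$, with a unique best arm $a^\star$ and smallest gap $\Delta_{\min}$. An oblivious environment supplies undirected graphs $G_t$ on $A$. In round $t$ the learner sees the closed neighborhood of $a_{t-1}$ in $G_t$ and plays an arm $a_t$ in it. Its expected regret is $\mathbb E R(T)=\sum_{t\le T}\mathbb E[\mu(a^\star)-\mu(a_t)]$.

The *canonical walk* $U_t$ moves uniformly on the closed neighborhood. A sequence is $(W,\rho,\gamma,\pi)$-*mixing* if every $U_t$ is reversible with respect to $\pi$, and any $W$ consecutive rounds include at least $\lceil\rho W\rceil$ in which $U_t$ has absolute spectral gap at least $\gamma$. Rounding $\rho$ up leaves this class unchanged, so we take $\rho W$ to be an integer. Put

$$\pi_*=\min_a\pi(a),\qquad \tau_0=W+\Bigl\lceil\tfrac{2}{\rho\gamma}\log\tfrac1{\pi_*}\Bigr\rceil .$$

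Fix $d\ge3$. Let $\mathcal M_n$ be the class of $d$-regular mixing sequences on $n$ arms, with $\pi$ uniform.

RALEX has parameters $\lambda$, $\varepsilon_0$ and $\delta$. Let $\ell=\log(4nT/\delta)$. An arm visited $\varphi\ge1$ times has empirical mean $\hat\mu$ and width $w=\sqrt{\ell/(2\varphi)}$. An unvisited arm has $\hat\mu=0$ and $w=1$. With $\bar w$ the largest current width, the exploration kernel is

$$K_t=\epsilon_tU_t+(1-\epsilon_t)S_t,\qquad \epsilon_t=\max\Bigl\{\varepsilon_0,\frac{2\bar w}{1+2\bar w}\Bigr\},$$

where $S_t(u,v)\propto e^{\lambda(\hat\mu(v)+w(v))}$ on the closed neighborhood of $u$.

Exploration stops when $\hat\mu-w$ for the empirical leader is at least $\hat\mu+w$ for every other arm. The learner then follows $U_t$ until the leader is available, moves there, and stays. CB-LEX is the case $\varepsilon_0=1$.

### B. Why balance must hold across graphs

Give each arm a fixed score from a set $\Xi\subseteq\mathbb R$. A *score rule* $F$ specifies the probability $F(s,s'\mid M)$ of moving from an arm of score $s$ to a given neighbor of score $s'$, when the other $d-1$ neighbors have the multiset of scores $M$. With the remaining probability the learner stays. The rule has *floor* $p>0$ if all $d+1$ options always have probability at least $p$.

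Good behavior on each snapshot is not enough. On any fixed graph, softmax on bounded scores is a reversible walk whose edge weights are within a constant factor of one another. Its stationary distribution, however, changes with the graph. The next definition measures the source of that dependence.

**Definition 1 (Imbalance).** Let $g(s,s')=F(s,s'\mid s',\dots,s')$. The *imbalance* $\beta(F)$ is the supremum, over all arguments, of the two quantities

$$\left|\log\frac{F(s,s'\mid M)}{g(s,s')}\right|,\qquad \left|\log\frac{g(s,s')\,g(s',s'')\,g(s'',s)}{g(s',s)\,g(s'',s')\,g(s,s'')}\right|. \tag{1}$$

We call $F$ a *Hastings rule* if $\beta(F)=0$.

Equivalently, $F(s,s'\mid M)=g(s,s')$ and $h(s)g(s,s')=h(s')g(s',s)$ for some positive function $h$. One can take $h(s)=g(s_0,s)/g(s,s_0)$ for any fixed $s_0$. Such a rule proposes a uniform neighbor and accepts it with probability $d\,g(s,s')$, as in [2].

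### C. Scope and rule instantiations

The canonical walk, with or without a Metropolis filter, is a Hastings rule. Softmax and $\varepsilon$-greedy selection are not, because the chance of choosing one neighbor depends on the scores of the others. Mixing them with the canonical walk reduces $\beta$ but leaves it positive.

Let $H_n(F)$ be the supremum of the expected hitting time over sequences in $\mathcal M_n$, score assignments, starting arms and targets. The *hitting exponent* is

$$\alpha(F)=\limsup_{n\to\infty}\frac{\log H_n(F)}{\log n}.$$

All parameters other than $n$ are held fixed in this limit.

## III. Bias, Trapping, and Repair

### A. Score rules: the sharp exponent

**Theorem 1 (The price of imbalance).** *There are $\gamma_0>0$ depending only on $d$, and $c,C>0$ depending only on $d$ and $p$, with the following property. For all $W$, $\rho$ and $\gamma\le\gamma_0$, every score rule with floor $p$ satisfies*

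$$(1+c\theta)^2\le\alpha(F)\le(1+C\theta)^2,\qquad \theta=\frac{\beta(F)}{\sqrt{\rho\gamma}}.$$

**Corollary 1 (Dichotomy).** *A Hastings rule with a floor has $\alpha=1$. Every other rule with a floor has $\alpha>1$, and $\alpha=\Theta(1/(\rho\gamma))$ as $\rho\gamma\to0$.*

The theorem includes $W=\rho=1$, where every snapshot is an expander. The order $1/\gamma$ requires a changing graph. A fixed graph with gap $\gamma$ has diameter $O(\gamma^{-1/2}\log n)$ [3], so there the floor alone gives an exponent $O(\gamma^{-1/2})$.

The lower bound has three steps. First, any imbalance shows up in a constant-size graph, as two vertices with equal scores and unequal stationary masses. Second, repeatedly exchanging these two vertices between copies of that graph pumps probability from one copy to another. Third, we arrange the copies in ageing cohorts and pump from old to young, keeping the target in the oldest cohort.

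The difficulty is that a spectral gap forces edges between each cohort and the rest of the graph, and these edges let the learner back in. We concentrate them on a few copies, which leave the cohort immediately afterward. A cohort then survives for about $\log n/(\rho\gamma)$ rounds. In each round, the probability that a given position in it holds the learner falls at a rate of order $\beta^2+\beta\sqrt{\rho\gamma}$.

The upper bound is a change of measure to a nearby Hastings rule. Both proofs are in Appendix C.

### B. RALEX: the exponential loss is necessary

The scores of RALEX adapt to the data, and its optimism draws it toward neglected arms. Neither feature prevents trapping.

**Theorem 2 (Regret lower bound).** *Let $\gamma\le\gamma_0$, $\lambda>0$ and $\varepsilon_0\in(0,1)$, and put*

$$\theta_{\rm RA}=\frac{(1-\varepsilon_0)\min\{\lambda,1\}}{\sqrt{\rho\gamma}}.$$

*There are $c=c(d)>0$ and $\Delta=\Delta(d,\rho,\gamma,\lambda,\varepsilon_0)>0$ such that the following holds for infinitely many $n$. Whenever $\delta\in(0,1)$ and*

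$$T\ge t_1:=\bigl\lceil n^{(1+c\theta_{\rm RA})^2}\ell\bigr\rceil,$$

*some sequence in $\mathcal M_n$ and some noiseless rewards with $\Delta_{\min}=\Delta$ force RALEX to incur $\mathbb E R(T)\ge\Delta t_1/4$.*

On the same instances, CB-LEX has regret $O(n\log n\,\log(nT))$ [1, Corollary 2].

**Theorem 3 (Regret upper bound).** *For every $\lambda\ge0$ and every sequence in $\mathcal M_n$, RALEX with $\delta=T^{-2}$ satisfies*

$$\mathbb E R(T)=O\!\left(\Bigl(W+\frac{\log n}{\rho\gamma}\Bigr)(6n)^{(1+d\theta')^2}\frac{\log(nT)}{\Delta_{\min}^2}\right),\qquad \theta'=\frac{\log(1/\varepsilon_0)}{\sqrt{\rho\gamma}},$$

*with an absolute implied constant.*

The exponent of $n$ in [1, Theorem 3] is $1+2\log(1/\varepsilon_0)/(\rho\gamma)$. For fixed $\lambda$ and $\varepsilon_0$, Theorem 2 shows that it is optimal up to a constant factor.

For $\lambda\ge1$ and $\varepsilon_0\ge1/2$, the quantities $\theta_{\rm RA}$ and $\theta'$ agree within a factor of two. The true exponent in this range is therefore

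$$\Bigl(1+\Theta\bigl((1-\varepsilon_0)/\sqrt{\rho\gamma}\bigr)\Bigr)^2.$$

Theorem 3 also shows that the exponential dependence on $W$ in [1] is unnecessary on $\mathcal M_n$.

### C. When reward awareness is affordable

Corollary 1 suggests a repair. Divide exploration into blocks of length

$$\tau'=W+\Bigl\lceil\frac{1}{\varepsilon_0\rho\gamma}\log\frac{6}{\varepsilon_0\pi_*}\Bigr\rceil.$$

At the start of each block, choose any weights $h:A\to[\varepsilon_0,1]$ from the data. Within the block, propose $v\sim U_t(u,\cdot)$ and accept with probability $\min\{1,h(v)/h(u)\}$. Stop and navigate as RALEX does. This kernel has the same canonical floor as RALEX, though it needs to know $\tau'$.

**Proposition 1 (Metropolis filtering).** *On every $(W,\rho,\gamma,\pi)$-mixing sequence, regular or not, this policy with $\delta=T^{-2}$ satisfies*

$$\mathbb E R(T)=O\!\left(\frac{\tau'\log(nT)}{\varepsilon_0\pi_*\Delta_{\min}^2}\right).$$

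The overhead is thus polynomial in $1/\varepsilon_0$ and does not affect the exponent of $n$.

## IV. Conclusion

Sliding-window mixing protects a score-based walk only when that walk is a Hastings rule. For every other rule with a floor, the loss is governed by the single ratio $\beta/\sqrt{\rho\gamma}$. Removing the exponential factor from the RALEX guarantee at constant bias therefore requires a different kernel, and a Metropolis filter suffices.

Our characterization covers rules that depend on neighborhood scores, on regular graphs of fixed degree. We have not treated rules with wider views or additional memory. Nor have we determined how the RALEX exponent grows as $\varepsilon_0\to0$.

## Appendix A. Related work and positioning

The model, the mixing condition and RALEX come from [1], which gives no lower bound within the mixing class. The lower bounds in [4] concern statistical identification and traversal, and do not address the cost of a bias.

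It is well known that a changing stationary distribution can slow a walk. Avin, Koucký and Lotker [5] obtained exponential hitting times on a rotating star, and Olshevsky and Tsitsiklis [6] showed that mild degree fluctuations already cause exponentially slow convergence. Saloff-Coste and Zúñiga [7, §4.2] gave two nearly uniform kernels on a path for which quantitative stability fails. Producing drift by alternating harmless dynamics is also the mechanism of Parrondo's paradox [9]. Our exchange step uses this ratchet idea.

The closest example is that of Sauerwald and Zanetti [8, Proposition 5.4]. They construct bounded-degree expanders on which the lazy simple random walk is far from uniform even after the static mixing time. Their example treats one walk and relies on changing degrees. Our sequences are regular, so the canonical walk mixes normally on them. The construction applies to every non-Hastings rule with a floor and attains the optimal order of the exponent.

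On the positive side, walks with a common stationary distribution, including Metropolis walks, are known to behave well on dynamic graphs [8], [10]. Proposition 1 is an application of that principle. The converse in Theorem 1, and its quantitative form, are the new contributions.

Work on controlled walks [11]–[13] asks how much a small bias can help on a fixed graph. In particular, [12, Theorem 1.7] limits how much a bias can raise the probability of an event. Lemma 4 below limits the opposite effect by a standard change of measure. The fact that a local rule cannot distinguish a graph from its coverings goes back to Angluin [14].

## Appendix B. Technical lemmas

Fix a connected $d$-regular graph $\Gamma$ of girth at least five that contains four disjoint balls of radius two. Any connected $d$-regular graph of large enough girth will do. It has $k\ge40$ vertices, which we call *slots*. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d$ and $p$.

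Given scores on $\Gamma$, let $P$ be the kernel of $F$ and $\nu$ its stationary distribution. Stationarity gives $\nu(y)\ge p\nu(x)$ for adjacent slots, so $\nu_{\min}\ge p^k/k$.

**Lemma 1 (Imbalance is visible in $\Gamma$).** *If $\beta=\beta(F)>0$, the slots can be scored so that two slots $x_+,x_-$ of equal score satisfy*

$$D:=\nu(x_+)-\nu(x_-)\ge c\beta,$$

*and some slot $z\notin\{x_+,x_-\}$ has the largest score used.*

*Proof.* The *pattern* $(s,s',M)$ on a ball of radius two gives the center score $s'$ and its $d$ neighbors score $s$. The other $d-1$ neighbors of each of these receive the scores $M$. The girth condition makes this consistent.

Choose arguments for which a quantity in (1) is at least $\beta/2$. If it is the first quantity, place the patterns $(s,s',M)$ and $(s,s',\{s',\dots,s'\})$ on disjoint balls. If it is the second, place three patterns, for the pairs $(s,s')$, $(s',s'')$ and $(s'',s)$, each with $M$ constant and equal to the score of its center. Give all remaining slots the largest score used so far. The fourth ball then provides $z$.

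Let $h(s)$ be the least value of $\nu$ on slots of score $s$. Let $e^\omega$ be the largest ratio of $\nu$ between two slots of equal score, attained at $x_+,x_-$. At the center of a pattern $(s,s',M)$, the stationary inflow equals the outflow. Hence

$$\left|\log\frac{h(s)F(s,s'\mid M)}{h(s')g(s',s)}\right|\le\omega.$$

Subtracting the two logarithms in the first case, or adding the three in the second, cancels $h$ and gives $\beta/2\le3\omega$. Therefore $D\ge\nu_{\min}(e^\omega-1)\ge\nu_{\min}\beta/6$. ∎

The next lemma builds a profile that strictly decreases under one step of $P$ followed by an exchange of the slots $x_\pm$.

**Lemma 2 (A decaying profile).** *Take the scores of Lemma 1 and any $\zeta\in[D/2,1/2]$. There are a row vector $\phi$ with $\nu\le\phi\le2$, a rate $\kappa\ge cD\zeta$, and an integer $J\ge1/\zeta$ with $e^{\kappa J}\le1/\nu_{\min}$, such that $\psi=\phi P$ satisfies*

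$$\psi(x)\le e^{-2\kappa}\phi(x)\qquad(x\ne x_\pm), \tag{2}$$

$$e^{\kappa J}\psi(x_-)\le e^{-2\kappa}\phi(x_+), \tag{3}$$

$$\chi e^{-\kappa J}\psi(x_+)+(1-\chi)\psi(x_-)\le e^{-2\kappa}\phi(x_-). \tag{4}$$

*Here (4) holds for every $\chi\in[0,1]$ with $\chi(1-D/2)\le1-\zeta$.*

*Proof.* For $y\ne x_+$, let $V_y(x)$ be the expected number of visits to $x$ before the $P$-chain started at $y$ hits $x_+$. Then

$$V_y(x_+)=0,\qquad V_yP=V_y-\mathbf 1_y+\mathbf 1_{x_+}.$$

By the floor, $V=\sum_{y\ne x_+}V_y$ is bounded by a constant $C_0\ge1$ depending only on $k$ and $p$. Set

$$b_1=\frac{D}{4C_0},\qquad b_2=\frac{b_1\zeta}{2k},\qquad \kappa=\frac{b_2}4,\qquad \phi=\nu+b_1V_{x_-}+b_2V.$$

Write $\phi_\pm$ and $\psi_\pm$ for the values at $x_\pm$. We have $\nu\le\phi\le\nu+D/2$ and $\phi_+=\nu(x_+)\le1$. Consequently

$$\phi_-\le(1-D/2)\phi_+,\qquad \nu_{\min}\le\psi_-\le\phi_--b_1,\qquad \psi_+\le\phi_++b_1+kb_2.$$

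At every other slot, $\psi=\phi-b_2\le(1-2\kappa)\phi$. This proves (2).

Let $J$ be the largest integer satisfying (3). Then $e^{\kappa J}\le1/\nu_{\min}$, and maximality gives

$$e^{-\kappa J}\le e^{3\kappa}\psi_-/\phi_+.$$

In particular $\kappa J\ge D/2-3\kappa$. Since $\kappa\le D\zeta/32$, we obtain $J\ge16/\zeta-3\ge1/\zeta$.

Finally, the left side of (4) is at most

$$e^{3\kappa}\Bigl[\psi_-+\chi\frac{\psi_-}{\phi_+}(b_1+kb_2)\Bigr]\le e^{3\kappa}\bigl[\phi_--b_1+(1-\zeta)b_1+kb_2\bigr]=e^{3\kappa}\bigl[\phi_--4k\kappa\bigr].$$

Because $\phi_-\le1$ and $4k\ge5$, this is at most $e^{-2\kappa}\phi_-$. ∎

We next connect copies of $\Gamma$ without changing what a score rule sees. For a graph $B$, write $\mathcal E_B(f)=\sum_{uv\in E(B)}(f(u)-f(v))^2$.

For every large order, fix a *core* graph of maximum degree at most four that satisfies $\sum_v(f(v)-\bar f)^2\le C\mathcal E_{\rm core}(f)$. Here $\bar f$ is the mean of $f$ and $C$ is absolute. Cubic expanders [15] and Cheeger's inequality supply the even orders. Adding a pendant vertex supplies the odd orders.

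A *heap* is a tree on $\{1,\dots,m'\}$, rooted at $1$, in which each $v\ge2$ has parent $\lfloor v/2\rfloor$.

**Lemma 3 (Connecting the copies).** *Let $m\ge1$. Let $B$ consist of a core and disjoint heaps of at most $m$ vertices, with their roots joined to distinct core vertices. There is a $d$-regular graph $\Gamma[B]$ on $V(B)\times V(\Gamma)$ with two properties.*

1. *The vertex $(i,x)$ has exactly one neighbor in each slot adjacent to $x$ in $\Gamma$. That neighbor lies in copy $i$ or in a copy adjacent to $i$ in $B$.*
2. *The canonical walk has absolute gap at least $3\gamma_0/m$, where $\gamma_0>0$ depends only on $d$.*

*Proof.* The graph $B$ has maximum degree at most five, so its edges split into nine matchings. Fix a spanning tree of $\Gamma$. There are more than $k/2$ non-tree edges, so we can assign a different one, $xy$, to each matching.

Start from disjoint copies of $\Gamma$. For each edge $ij$ of the matching assigned to $xy$, replace the edges $(i,x)(i,y)$ and $(j,x)(j,y)$ by $(i,x)(j,y)$ and $(j,x)(i,y)$. This gives property 1.

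For a heap vertex $v$, let $e_1,e_2,\dots$ be the edges of its path from the root. Cauchy–Schwarz gives

$$(f(v)-f(\text{root}))^2\le\sum_j2^j(\nabla_{e_j}f)^2.$$

An edge at depth $j$ lies on at most $2^{1-j}m$ such paths. The sum of the left side over the heap is therefore at most $2m\,\mathcal E_{\rm heap}(f)$.

Now compare each heap vertex with its root, the root with its core neighbor, and that neighbor with the core mean. Since the core neighbors are distinct,

$$\min_{b\in\mathbb R}\sum_{i\in V(B)}(f(i)-b)^2\le Cm\,\mathcal E_B(f). \tag{5}$$

Let $f$ be a function on $\Gamma[B]$, and let $f_0(i)$ be its value at one fixed slot of copy $i$. The spanning tree of copy $i$ is intact. If $\mathcal E_i$ is its energy, then $(f(i,x)-f_0(i))^2\le k\mathcal E_i$ for every $x$. Using a switched edge for each edge of $B$, we get

$$\mathcal E_B(f_0)\le(15k+3)\,\mathcal E_{\Gamma[B]}(f).$$

These bounds transfer (5) to $\Gamma[B]$ with a constant depending only on $d$. Thus $1-\lambda_2\ge c(d)/m$ for the canonical walk. Its holding probability gives $1+\lambda_{\min}\ge2/(d+1)$, and property 2 follows. ∎

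The upper bounds use the following estimate.

**Lemma 4 (Visitation under a bounded bias).** *Let $Q_t$ be deterministic kernels, reversible with respect to a common $\pi$. Suppose they have absolute gap at least $\gamma$ in at least $\rho W$ of any $W$ consecutive rounds. Let the learner's kernels, which may depend on its history, satisfy $e^{-b}Q_t\le K_t\le e^bQ_t$. Put $y=\log(6/\pi_*)$. Given any history, each arm is visited within the next $W+\lceil y/(\rho\gamma)\rceil$ rounds with probability at least*

$$(\pi_*/6)^{(1+b/\sqrt{\rho\gamma})^2}.$$

*Proof.* Call a round good if its gap is at least $\gamma$. Let

$$m=\lceil\gamma^{-1}\log(2/\pi_*)\rceil\le y/\gamma,\qquad j=\lceil m/(\rho W)\rceil.$$

The next $jW\le W+m/\rho$ rounds contain at least $\lfloor j\rho W/m\rfloor\ge j\rho W/(2m)$ disjoint intervals with $m$ good rounds each. One of them has length $\tau\le2m/\rho$. Condition on the history at its start, and let $E$ be the event that it ends at the given arm $a$.

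Let $\mathbb Q$ be the law under which the moves in this interval follow $Q_t$. No round increases the $L^2(\pi)$ norm of a centered function, and each good round contracts it by $1-\gamma$. Hence

$$\mathbb Q(E)\ge\pi(a)\bigl(1-e^{-\gamma m}/\pi_*\bigr)\ge\pi_*/2.$$

The learner's law has density $e^{-Z}$ with respect to $\mathbb Q$, where

$$Z=\sum_tZ_t,\qquad Z_t=\log\frac{Q_t(a_{t-1},a_t)}{K_t(a_{t-1},a_t)}\in[-b,b].$$

Under $\mathbb Q$, the conditional mean of $e^{-Z_t}$ is one. By Hoeffding's lemma, the conditional mean of $Z_t$ is then at most $b^2/2$. The Azuma–Hoeffding inequality gives

$$\mathbb Q\bigl(Z>b^2\tau/2+b\sqrt{2\tau y}\bigr)\le e^{-y}=\pi_*/6.$$

The part of $E$ outside this event has $\mathbb Q$-probability at least $e^{-y}$. Therefore

$$\Pr(E)\ge\exp\Bigl(-\bigl(\sqrt y+b\sqrt{\tau/2}\bigr)^2\Bigr),$$

and $\tau/2\le y/(\rho\gamma)$ completes the proof. ∎

**Lemma 5 (Comparison of gaps).** *Let $U$ be reversible with respect to $\pi$, and $Q$ with respect to the measure $h\pi$, where $0<h\le1$. If $h(u)Q(u,v)\ge c_0U(u,v)$ for all $u,v$, then the absolute gap of $Q$ is at least $c_0$ times that of $U$.*

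*Proof.* For $Q$, the quantities $1-\lambda_2$ and $1+\lambda_{\min}$ are respectively the infima of

$$\frac{\sum_{u,v}\pi(u)h(u)Q(u,v)(f(u)-f(v))^2}{2\min_b\sum_u\pi(u)h(u)(f(u)-b)^2},\qquad \frac{\sum_{u,v}\pi(u)h(u)Q(u,v)(f(u)+f(v))^2}{2\sum_u\pi(u)h(u)f(u)^2}.$$

Each numerator is at least $c_0$ times its counterpart for $U$, and each denominator is at most its counterpart. ∎

## Appendix C. Proofs of the main results for score rules

We state the construction with a tolerance, which will absorb the adaptive scores of RALEX.

**Proposition 2 (The trap).** *Let $F$ have floor $p$ and $\beta(F)>0$, and let $\gamma\le\gamma_0$. There are $\kappa,C_1>0$, independent of $n$, such that every large multiple $n$ of $k$ admits:*

- *a score assignment and a set $A_0$ of $o(n)$ arms;*
- *a target in $A_0$ that shares the largest score with other arms;*
- *an oblivious random sequence taking values in $\mathcal M_n$.*

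*If a learner starts outside $A_0$ and its transition probabilities never exceed $e^\kappa$ times those of $F$, then*

$$\Pr(a_t=\text{target})\le C_1n^{-(1+c\theta)^2}\qquad\text{for every }t.$$

*Proof.* **Parameters.** Score $\Gamma$ as in Lemma 1 and set

$$\gamma'=\frac\gamma{\gamma_0},\qquad r=\rho\gamma',\qquad \zeta=\tfrac12\max\{D,\sqrt r\},\qquad L=\Bigl\lfloor\frac{\log n}{8r}\Bigr\rfloor.$$

Take $\phi,\psi,\kappa,J$ from Lemma 2.

Call $t\in\mathbb Z$ *good* if $\lfloor\rho t\rfloor>\lfloor\rho(t-1)\rfloor$. Every window of length $W$ contains $\rho W$ good rounds. Let $m_t(j)\le\rho j+1$ count the good rounds among $t-j,\dots,t-1$, and define

$$N_t(j)=\bigl\lfloor\sqrt n\,e^{-\gamma'm_t(j)-rj}\bigr\rfloor.$$

For $j\le L+1$ these numbers are at least $\lfloor e^{-3}n^{1/4}\rfloor$. Rounding therefore changes their ratios by a factor $1+o(1)$, uniformly in $t$ and $j$.

**Construction.** At all times the arms are arranged in $n/k$ copies of $\Gamma$, with each arm in a slot of its own score. At the start of round $t$, for each $0\le j\le L$, there is a *cohort of age $j$* made of $N_t(j)$ numbered copies. All other copies form the *reservoir*. The target occupies slot $z$ of copy $1$ of age $L$.

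The initial arrangement is deterministic, and $A_0$ is the set of arms initially in cohorts. The cohorts contain $O(\sqrt n\log n)$ arms. For large $n$, the reservoir thus has at least $n/(2k)$ copies, and more than all cohorts together.

In round $t$, the copies of age $j$ numbered above $N_{t+1}(j+1)$ are *retiring*. Copy $1$ is never retiring. In a good round, the retiring fraction of each cohort is at least $1-e^{-\gamma'}-o(1)\ge\gamma'/2$. The round has four steps.

1. *Snapshot.* If $t$ is not good, $G_t$ is the disjoint union of the copies. If $t$ is good, partition each cohort into heaps of at most $3/\gamma'$ copies, whose roots are exactly its retiring copies. Join the roots to distinct reservoir copies, place a core on the reservoir, and let $G_t$ be the graph of Lemma 3. The learner now moves.
2. *Retirement.* The retiring copies join the reservoir.
3. *Exchange.* For each $j\ge J$, assign partners to the copies of age $j$ by a uniformly random injection into cohort $j-J$. Assign partners to all copies of age less than $J$ by one uniformly random injection into the reservoir. Swap the arm in slot $x_+$ of each cohort copy with the arm in slot $x_-$ of its partner.
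4. *Ageing.* Increase all ages by one. Swap the target with the arm in slot $z$ of copy $1$ of age $L$. Return cohort $L+1$ to the reservoir. Draw a new cohort of age $0$ from the reservoir, uniformly and in random order.

All random choices are fresh and independent of the learner. Every swap exchanges arms of equal score. Each snapshot is $d$-regular, and by Lemma 3 each good snapshot has absolute gap at least $\gamma_0\gamma'=\gamma$. The sequence therefore lies in $\mathcal M_n$.

**Invariant.** Define

$$E_j(x)=\frac{2k}{\nu_{\min}^2\,n}\,e^{-\kappa j}\phi(x).$$

We claim that at the start of each round, the learner occupies slot $x$ of any given copy of age $j$ with probability at most $E_j(x)$. The probability is over both the learner and the construction.

The claim holds initially because the learner starts in the reservoir. For the induction, note that a uniformly random reservoir copy contains the learner with probability at most $2k/n$, and that

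$$E_j(x)\ge 2k/n\qquad(j\le J). \tag{6}$$

Consider a non-retiring copy of age $j$. Its arms have neighbors only in the same cohort, and by property 1 of Lemma 3 the rule $F$ moves between slots according to $P$. After the move, the probability at slot $x$ is therefore at most

$$B_j\,\psi(x),\qquad B_j:=\frac{2k}{\nu_{\min}^2\,n}\,e^{\kappa-\kappa j}.$$

Since $B_je^{-2\kappa}\phi(x)=E_{j+1}(x)$, we can check as follows that every slot of this copy obeys the bound $E_{j+1}$ after the exchange.

- A slot other than $x_\pm$ keeps its arm, and (2) applies.
- If $j\ge J$, slot $x_+$ receives probability at most $B_{j-J}\psi(x_-)=B_je^{\kappa J}\psi(x_-)$, and (3) applies. If $j<J$, it receives an arm from a random reservoir copy, and (6) applies.
- Slot $x_-$ is swapped with some probability $\chi$, independently of the learner's position. It therefore ends with probability at most $B_j[\chi e^{-\kappa J}\psi(x_+)+(1-\chi)\psi(x_-)]$, and (4) applies once we verify its condition on $\chi$.

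If $j+J>L$, then $\chi=0$. Otherwise

$$\chi=\frac{N_{t+1}(j+J+1)}{N_{t+1}(j+1)}\le\min\{1,\;e^{-rJ}+o(1)\}.$$

When $\zeta=D/2$, the condition $\chi(1-D/2)\le1-\zeta$ is immediate. In the other case $r=4\zeta^2$, so $rJ\ge4\zeta$. Since $e^{-4\zeta}<1-\zeta$ for $0<\zeta\le1/2$, the condition holds for large $n$.

In step 4, the new cohort satisfies the invariant by (6). The target carries probability at most $E_{L+1}(z)\le E_L(z)$, so moving it back to age $L$ preserves the invariant. The arm it displaces goes to the reservoir, where no bound is required. This completes the induction.

**The exponent.** In every round,

$$\Pr(a_t=\text{target})\le E_{L+1}(z)\le C_1n^{-1-\kappa/(8r)}.$$

By Lemmas 1 and 2,

$$\frac{\kappa}{8r}\ge c\Bigl(\frac{D^2}{r}+\frac{D}{\sqrt r}\Bigr)\ge c'(\theta^2+\theta).$$

Decreasing the constant gives the stated exponent. ∎

**Proof of Theorem 1.** *Lower bound.* Suppose $\beta>0$. By Proposition 2 and a union bound, the target is missed for $\lfloor n^{(1+c\theta)^2}/(2C_1)\rfloor$ rounds with probability at least $1/2$. By averaging, the same holds for some fixed realization of the sequence.

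If $\beta=0$, take any sequence in $\mathcal M_n$, such as a constant one from Lemma 3. In $\lfloor n/2\rfloor-1$ rounds the walk meets at most $n/2$ arms. Some arm is therefore missed with probability at least $1/2$, and $\alpha\ge1$.

*Upper bound.* Fix a score $s_0$ and define

$$h(s)=p\,\frac{g(s_0,s)}{g(s,s_0)}\in[p^2,1],\qquad g^*(s,s')=e^{-\beta}\min\Bigl\{g(s,s'),\,\frac{h(s')g(s',s)}{h(s)}\Bigr\}.$$

Then $h(s)g^*(s,s')$ is symmetric. The second quantity in (1) shows that the two entries of the minimum differ by a factor at most $e^\beta$. Together with the first quantity, this gives

$$e^{-3\beta}F(s,s'\mid M)\le g^*(s,s')\le F(s,s'\mid M).$$

Thus $g^*$ defines a Hastings rule, with kernels $Q_t$. Its holding probability exceeds that of $F$ by an amount in $[0,3\beta]$. All transition probabilities of the two rules therefore agree within a factor $e^b$, where $b=3\beta/p$.

The kernels $Q_t$ are reversible with respect to one distribution, proportional to $h$, whose least mass is at least $p^2/n$. Since $\beta\le3\log(1/p)$, their nonzero entries are at least $p^{10}$. By Lemma 5, $Q_t$ has absolute gap at least $p^{12}\gamma$ whenever $U_t$ has absolute gap at least $\gamma$.

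Lemma 4 now shows that each block of $O(\log n)$ rounds visits the target with conditional probability $\Omega(n^{-(1+C\theta)^2})$. Hence $H_n(F)=O(n^{(1+C\theta)^2}\log n)$. ∎

Corollary 1 follows immediately.

## Appendix D. Proofs of the main results for RALEX

We use three facts from [1].

- **Adapted Chernoff bound** [1, Lemma 4]. If $m$ adapted indicators each have conditional mean at least $q$, their sum is at most $mq/2$ with probability at most $e^{-mq/7}$.
- **Navigation** [1, Lemma 6]. From any arm and time, navigation reaches its target in expected time at most $2\tau_0/\pi_*$.
- **Confidence** [1, Lemma 7]. Under any adaptive sampling rule, with probability at least $1-\delta/2$, every arm satisfies $|\hat\mu-\mu|\le w$ in all rounds up to $T$.

As in [1], we analyze the process that keeps exploring. It agrees with the actual algorithm until the stopping rule fires.

**Proof of Theorem 2.** *The limiting rule.* Let $\xi=\frac12\min\{1,1/\lambda\}$. On the score set $\{0,\xi\}$, let $F$ be the mixture that puts weight $\varepsilon_0$ on the canonical walk and $1-\varepsilon_0$ on softmax with parameter $\lambda$. Since $\lambda\xi\le1/2$, this rule has floor $1/(2(d+1))$. Moreover,

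$$1-\frac{F(0,0\mid\xi,\dots,\xi)}{g(0,0)}=(1-\varepsilon_0)\frac{(d-1)(e^{\lambda\xi}-1)}{2+(d-1)e^{\lambda\xi}}\ge\frac{(1-\varepsilon_0)\min\{\lambda,1\}}8.$$

Thus $\beta(F)/\sqrt{\rho\gamma}\ge\theta_{\rm RA}/8$. Apply Proposition 2 to $F$. After adjusting $c=c(d)$, its bound reads $C_1n^{-(1+c\theta_{\rm RA})^2}$. Both scores occur on $\Gamma$, since otherwise $\nu$ would be uniform. The target therefore has score $\xi$.

*The instance.* Set $\eta=\min\{\varepsilon_0/2,\kappa/(2\lambda)\}$, and let $\Delta\in(0,\eta]$ be chosen below. Each arm deterministically pays its score, except that the target $a^\star$ pays $\xi+\Delta$. Then $\Delta_{\min}=\Delta$. Start the learner outside $A_0$.

For the first $t_0=\lceil8n\ell/(\varepsilon_0\eta^2)\rceil$ rounds, present independent uniformly random relabelings of a graph from Lemma 3 with no heaps. Afterward, run the sequence of Proposition 2. The combined sequence lies in $\mathcal M_n$.

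*The initial rounds.* In each of these rounds, every arm is played with conditional probability at least $\varepsilon_0/(2n)$. By the adapted Chernoff bound, every arm has at least $2\ell/\eta^2$ visits at time $t_0$, except with probability $ne^{-2\ell}=o(1)$. In that case all widths are at most $\eta$ from then on.

During the same rounds, the learner stays in place with probability at most $1-\varepsilon_0/2$. It enters any other given arm with probability at most $2d/n$. Induction gives

$$\Pr(a_t=v)\le\frac{4d}{\varepsilon_0n}\qquad(v\in A_0,\ t\le t_0). \tag{7}$$

Let $\mathcal G$ be the event that all widths are at most $\eta$ at time $t_0$ and that $a_{t_0}\notin A_0$. Since $|A_0|=o(n)$, we have $\Pr(\mathcal G)=1-o(1)$, uniformly in $T$, $\delta$ and $\Delta$.

*The later rounds.* On $\mathcal G$ we have $\epsilon_t=\varepsilon_0$ for all $t>t_0$. Each optimistic score exceeds the arm's fixed score by an amount in $[0,2\eta]$. Hence $K_t\le e^{2\lambda\eta}F\le e^\kappa F$, and Proposition 2 applies.

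Let $Y$ count the visits to $a^\star$ in the first $t_1$ rounds. Combining (7) with Proposition 2,

$$\mathbb E[Y\mathbf 1_{\mathcal G}]\le\frac{4dt_0}{\varepsilon_0n}+C_1t_1n^{-(1+c\theta_{\rm RA})^2}\le C_2\ell,$$

where $C_2$ does not depend on $n$, $T$, $\delta$ or $\Delta$. Now choose $\Delta=\min\{\eta,(9C_2)^{-1/2}\}$.

For large $n$, Markov's inequality gives $\Pr(Y\le4C_2\ell)\ge1/2$. Fix a realization of the graph sequence for which this still holds.

*The algorithm does not stop.* On the event $Y\le4C_2\ell$, the width of $a^\star$ exceeds $\Delta$ through round $t_1$. Because rewards are noiseless, every confidence interval contains its arm's mean, so no suboptimal arm can be certified. The lower confidence bound of $a^\star$ is below $\xi$, which is the mean of another arm, so $a^\star$ cannot be certified either.

On this event the actual algorithm therefore explores for $t_1$ rounds. For large $n$, at least half of them are spent away from $a^\star$, at a cost of at least $\Delta$ each. Hence $\mathbb E R(T)\ge\Delta t_1/4$. ∎

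**Lemma 6 (From visitation to regret).** *Suppose that in each successive block of $\tau$ exploration rounds, every arm is visited with conditional probability at least $q$. With the stopping and navigation rules of RALEX and $\delta=T^{-2}$,*

$$\mathbb E R(T)\le\tau\Bigl\lceil\frac{16\ell}{q\Delta_{\min}^2}\Bigr\rceil+\frac{2\tau_0}{\pi_*}+1.$$

*Proof.* Let $m=\lceil16\ell/(q\Delta_{\min}^2)\rceil$. The bound is trivial if $m\tau>T$. Otherwise, after $m$ blocks every arm has at least $8\ell/\Delta_{\min}^2$ visits, except with probability $ne^{-2\ell}\le\delta/2$. All widths are then at most $\Delta_{\min}/4$.

On the confidence event, the stopping rule has fired by this time and has selected $a^\star$. Navigation adds at most $2\tau_0/\pi_*$ in expectation. The failure events add at most $\delta T\le1$. ∎

**Proof of Theorem 3.** On a $d$-regular graph, the RALEX kernel satisfies

$$\varepsilon_0U_t\le K_t\le\bigl(1+(1-\varepsilon_0)d\bigr)U_t.$$

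Lemma 4 therefore applies with $Q_t=U_t$ and $b=d\log(1/\varepsilon_0)$. It gives $q=(6n)^{-(1+d\theta')^2}$ for blocks of length $W+\lceil\log(6n)/(\rho\gamma)\rceil$. Lemma 6 yields the stated bound. ∎

**Proof of Proposition 1.** Condition on the history at the start of a block, which fixes $h$. For $u\ne v$, the filtered kernel satisfies

$$h(u)K_t(u,v)=U_t(u,v)\min\{h(u),h(v)\}.$$

It is therefore reversible with respect to the distribution proportional to $h\pi$, whose least mass is at least $\varepsilon_0\pi_*$. Rejections only increase the holding probability, so $h(u)K_t(u,v)\ge\varepsilon_0U_t(u,v)$ for all $u,v$. By Lemma 5, $K_t$ has absolute gap at least $\varepsilon_0\gamma$ whenever $U_t$ has absolute gap at least $\gamma$.

Lemma 4 with $b=0$ shows that each arm is visited during the block with probability at least $\varepsilon_0\pi_*/6$. Lemma 6 with $\tau=\tau'$ completes the proof. ∎
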